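# Near-Optimal High-Probability Regret for Multi-fidelity Bayesian Optimization with Input-dependent Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity Bayesian optimization, the accuracy of an information source can vary across inputs. Fan et al. [2024] state a high-probability regret bound for this setting that grows with the largest noise level. This paper replaces it, up to logarithmic factors, by the best bound that any policy can attain on the given instance. Let $Q_T(\epsilon)$ be the smallest regret that some policy guarantees with probability $1-\epsilon$. For every Gaussian process prior allowed by Fan et al. and arbitrary known noise functions, a batch policy based on weighted variance reduction has regret at most $\mathrm{poly}(d,\log(T/\epsilon))\cdot\max\{1,Q_T(\epsilon/O(\log T))\}$ with probability $1-\epsilon$. The same method nearly matches any attainable tail of the regret distribution. These guarantees do not follow from near-optimality in expectation. A change of acquisition function is needed, because the earlier bound can fail for the rule for which it was stated.

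## 1 INTRODUCTION

Bayesian Optimization (BO) maximizes an expensive function by fitting a Gaussian Process (GP) to past evaluations and using it to choose new ones. In Multi-Fidelity BO (MFBO), the evaluations come from several approximate sources. Fan et al. [2024] model the fidelity of each source by an input-dependent noise level. Their main guarantee, Theorem 4.7, is a high-probability regret bound of order $\delta_{\max}\sqrt{\beta_T I_T T}$. Here $\delta_{\max}$ is the largest noise level, $I_T$ is the maximum information gain, and $\beta_T$ is logarithmic in $T$.

Such a bound misses the main benefit of varying fidelity. Accurate evaluations in one region can locate an optimum in another region where every source is poor. The bound can then be linear in $T$ although polylogarithmic regret is possible. The right policy also depends on the required confidence, since ruling out an unlikely optimum may be essential at one confidence level and wasteful at another.

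This paper makes three contributions:

1. It gives a policy whose high-probability regret is nearly the best possible on every instance (Theorem 4.5). The statistical guarantee needs no upper or lower bound on the noise. If the noise is bounded below, a greedy acquisition function suffices.
2. It proves the comparison for every bounded monotone penalty on regret (Theorem 4.4), and hence for the whole regret tail (Corollary 4.6).
3. It gives a counterexample to the bound of Fan et al. It also shows that upper confidence bounds, Thompson sampling, and even the policy of least expected regret can miss the new guarantee by a power of $T$.

## 2 BACKGROUND

### 2.1 SINGLE FIDELITY BAYESIAN OPTIMIZATION

Let $f$ be drawn from a known GP on a compact set $D$. A policy chooses inputs $x_1,\dots,x_T$ from its past observations and an independent random seed. Its regret is

$$R_T=\sum_{t=1}^T\Big[\max_D f-f(x_t)\Big].$$

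Probabilities include the prior, the noise and the seed. Write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation. GP-UCB maximizes $\mu_t+\beta_t^{1/2}\sigma_t$ and, at a constant noise level, has regret $O(\sqrt{\beta_TI_TT})$ with high probability [Srinivas et al., 2010].

### 2.2 MULTI-FIDELITY BAYESIAN OPTIMIZATION

A query is now a pair $(x,j)$, where $j$ is one of finitely many sources. It returns $f(x)+\delta_j(x)S$ with a fresh standard normal $S$. As in the regret analysis of Fan et al., the functions $\delta_j$ are known. Here they may be any measurable functions with values in $[0,\infty]$, where $\infty$ means that the response carries no information.

The MFNVUCB rule of Fan et al. maximizes

$$\mu_t(x)+\beta_t^{1/2}\frac{\sigma_t^2(x)}{\sqrt{\sigma_t^2(x)+\delta_j^2(x)}}.\tag{1}$$

They assume that $D\subset[0,r]^d$ is convex, that $\Pr\{\sup_D|\partial_if|>y\}\le a_0e^{-(y/b_0)^2}$, and that $\delta_{\min}\le\delta_j\le\delta_{\max}$. With $\beta_t=2\log(t^2\pi^2/(3\epsilon))+2d\log(t^2db_0r\sqrt{\log(4da_0/\epsilon)})$, their Theorem 4.7 asserts that

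$$\Pr\Big\{R_T\le(\sqrt{C_{\delta_{\min}}}+1)\sqrt{2\delta_{\max}^2\beta_TI_TT}+\pi^2/6\Big\}\ge1-\epsilon.\tag{2}$$

No statement of this form, for any policy, can have a regret bound smaller than

$$Q_T(\epsilon)=\inf\big\{B\ge0:\ \Pr\{R_T^\pi>B\}\le\epsilon\text{ for some policy }\pi\big\}.$$

This is the benchmark used below. The competing policy may be fully adaptive, computationally unrestricted, and tailored to the prior, the noise, $T$ and $\epsilon$.

### 2.3 RELATED WORK

At a constant noise level, sharper rates are known for particular kernels. Scarlett [2018] treats dimension one. Iwazaki [2025] and Takeno and Iwazaki [2026] prove high-probability bounds of order $\sqrt T$, up to logarithms, for squared exponential and smooth Matérn kernels. Zheng [2026] obtains expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel.

For varying noise, Kirschner and Krause [2018] show that optimistic rules can neglect informative inputs, and analyze information-directed sampling instead. Iwazaki and Takeno [2025] treat variances that change over time. These results do not compare a policy with the best policy for each instance.

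Such comparisons exist for other criteria. Kirschner et al. [2021] attain the asymptotically optimal expected regret in linear bandits. Closest in form is the theorem of Sellke and Valiant [2026], conjectured by Guha and Munagala [2014]: with independent arms, Thompson sampling makes at most twice the optimal expected number of mistakes. Fan and Glynn [2021] and Simchi-Levi et al. [2023] study the conflict between the mean and the tail of regret in multi-armed bandits. I know of no earlier guarantee that nearly matches the optimal regret tail for general GP priors.

Several tools are borrowed. Designs that reduce variances of differences follow Soare et al. [2014], and measuring progress by a posterior potential is in the spirit of Golovin et al. [2010]. The greedy analysis uses weak submodularity, as in Bian et al. [2017]. Lemma B.1 adapts the density argument of Chernozhukov et al. [2015]. The coupling in Lemma B.4 is a Gaussian case of decoupling [de la Peña and Giné, 1999].

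## 3 METHOD

### 3.1 SURROGATE MODELING

Fix $T$ and a tolerance $\tau\in(0,1/2]$. Choose a set $D_0\subset D$ of $N$ points and a measurable rounding map $x\mapsto[x]\in D_0$ that fixes $D_0$, such that

$$\Pr\Big\{\sup_{x\in D}|f(x)-f([x])|>\frac1{2T}\Big\}\le\tau.\tag{3}$$

Queries may still be made anywhere in $D$. The following constants are used throughout:

$$L=100\log(2NT/\tau),\qquad b=\sqrt L,\qquad\zeta=e^{-L/4},\qquad p=10^{-3},$$

$$\eta=p^3/L,\qquad h=\eta/b,\qquad\theta=h^2/(4L),\qquad G_0=\eta\theta.$$

Let $X$ maximize $f$ on $D_0$, with ties broken in a fixed order, and let $\Delta(x)=f(X)-f(x)$ for $x\in D_0$. In the rest of this section, all probabilities and expectations refer to the current posterior. Let $\mu$ be its mean, let $\hat x$ maximize $\mu$ on $D_0$, and put

$$\sigma^2(x,x')=\operatorname{Var}(f(x)-f(x')).$$

A *batch* $\mathbf a$ is a finite list of queries, and $|\mathbf a|$ is its length. Let $\sigma_{\mathbf a}$ be the value of $\sigma$ after observing the batch. It does not depend on the responses.

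The *price* of a query at $x$ is $c(x)=\mu(\hat x)-\mu([x])+\sigma([x],\hat x)$, and $c(\mathbf a)$ is the sum of the prices in the batch. The regret of a batch is modeled by the random variable

$$\hat R(\mathbf a)=c(\mathbf a)+|\mathbf a|\,\Delta(\hat x).\tag{4}$$

### 3.2 ANCHORED VARIANCE REDUCTION (AVR)

Let $\mathcal S$ be the set of integer powers of two in $[1/T,4b]$. For $s\in\mathcal S$ and $o\in D_0$, put $\lambda=\log(1+\sigma^2(X,o)/s^2)$ and

$$\Psi_s(o)=\mathbb E\lambda+\log\big(\zeta+\mathbb E[\lambda\,\mathbf 1\{\Delta(o)>2bs\}]\big)+\frac{2L}{p}\Pr\{\Delta(o)>s\}.\tag{5}$$

The *anchor* $o_s$ is a minimizer of $\Psi_s$. The last term makes it a good guess at accuracy $s$ whenever such a guess exists. Put $q_s=\Pr\{\Delta(o_s)>2bs\}$. The *gain* of a batch is

$$G(\mathbf a)=\sum_{s\in\mathcal S}\sum_{y\in D_0}W_{s,y}\big[\sigma^2(y,o_s)-\sigma_{\mathbf a}^2(y,o_s)\big],\tag{6}$$

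where

$$W_{s,y}=\frac1{\sigma^2(y,o_s)+s^2}\left(\Pr\{X=y\}+\frac{\Pr\{X=y,\ \Delta(o_s)>2bs\}}{L(q_s+\zeta)}\right).$$

The first part of the weight favors likely maximizers. The second favors the maximizers that would make the anchor a serious mistake, even when that event is rare.

For $\kappa\ge1$, a *$\kappa$-menu* is a finite, possibly empty, list of batches with two properties:

- Every listed batch has gain at least $G_0/2$.
- For every batch $\mathbf a$ with $|\mathbf a|\le T$ and $G(\mathbf a)\ge G_0$, some listed batch $\mathbf a'$ has $|\mathbf a'|\le\kappa|\mathbf a|$ and $c(\mathbf a')\le\kappa(c(\mathbf a)+1)$.

A 1-menu always exists. Prices take finitely many values, so for each length up to $T$ one can list a cheapest batch of gain at least $G_0$, if there is one. All selections are taken to be universally measurable.

When the noise is bounded below, a menu can be built one query at a time (Proposition 4.7). Given targets $n$ for length and $P$ for price, a partial batch $\mathbf a$ is extended with the acquisition function

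$$\alpha(x,j)=\frac{\sum_{s,y}W_{s,y}\operatorname{Cov}_{\mathbf a}\big(f(y)-f(o_s),f(x)\big)^2}{\big(\operatorname{Var}_{\mathbf a}f(x)+\delta_j^2(x)\big)\big(c(x)/P+1/n\big)}.\tag{7}$$

Finally, a *penalty* is a nondecreasing, left-continuous function $U:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$. The main example is $U(z)=\mathbf 1\{z>B\}$ with $B\ge1$.

AVR adds to the menu a *final batch* of $T$ queries at $\hat x$. It executes the batch that minimizes

$$\mathbb E\,U\big(\hat R(\mathbf a)/\Lambda_0\big),\qquad\Lambda_0=4000\kappa b^5,\tag{8}$$

updates the posterior, and repeats. Every expectation is under the current posterior, so no dynamic program is solved. Appendix A gives the pseudo-code.

## 4 THEORETICAL RESULTS

The first result explains why (1) is replaced.

**Proposition 4.1.** *Let $D=[0,1]$ and $f(x)=\xi x$ with $\xi\sim\mathcal N(0,1)$. Take one source with $\delta\equiv1$, and let $\epsilon=1/T$. There is $c_0>0$ such that, for all large $T$, MFNVUCB satisfies*

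$$\Pr\big\{R_T\ge c_0T/\sqrt{\log T}\big\}\ge c_0/\sqrt{\log T}.$$

This instance meets all the assumptions of Fan et al., and the bound in (2) is $O(\sqrt T\log T)$. Hence (2) is false as stated. The gap is in their equation (50), which identifies a sum evaluated at near-optimal points with an information gain. The variances in that sum are conditioned on the actual queries and not on those points.

The positive results need two assumptions.

**Assumption 4.2.** *The GP has continuous paths, with $|\mathbb Ef(x)|\le1$ and $\operatorname{Var}f(x)\le1$ for all $x$.*

**Assumption 4.3.** *The set $D_0$ and the rounding map satisfy (3).*

The bounds in the first are a choice of units. Under the derivative condition of Fan et al., the second holds with $N\le\lceil2Tdrb_0\sqrt{\log(da_0/\tau)}\rceil^d$: take one point of $D$ from each occupied cell of a regular partition. For the tolerance used in Theorem 4.5, this gives $L=O(\beta_T)$.

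**Theorem 4.4.** *There is a universal constant $C\ge2$ such that the following holds with $\Lambda=C\kappa L^{11}$. Under Assumptions 4.2 and 4.3, for all noise functions and every penalty $U$, AVR with $\kappa$-menus satisfies*

$$\mathbb E\,U(R_T/\Lambda)\le C\log(2T)\Big(\inf_\pi\mathbb E\,U(R_T^\pi)+\tau\Big).$$

*With probability at least $1-\tau$, it uses at most $CL^8$ batches.*

Threshold penalties give the replacement for (2).

**Theorem 4.5.** *Let $\epsilon\in(0,1)$ and $\tau=\epsilon/(2C\log(2T))$, and let Assumptions 4.2 and 4.3 hold. Consider AVR with $U(z)=\mathbf 1\{z>B\}$ for each power of two $B\in[1,2T]$, together with GP-UCB on $D_0$ with $\beta=2\log(2NT/\epsilon)$. Among these policies, the one whose regret has the smallest $(1-\epsilon)$-quantile satisfies*

$$\Pr\left\{R_T\le\min\left(2\Lambda\max\Big\{1,\,Q_T\Big(\frac{\epsilon}{2C\log(2T)}\Big)\Big\},\ \ 1+\sqrt{\frac{8\beta I_TT}{\log(1+\delta_{\max}^{-2})}}\right)\right\}\ge1-\epsilon.$$

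*The second term is omitted unless $0<\delta_{\min}\le\delta_{\max}<\infty$.*

The choice among these $O(\log T)$ policies depends only on the prior and the noise functions, so it uses no queries and does not require $Q_T$. The second term is at most of the order claimed in (2). The first is within $2\Lambda$ of every valid bound of size at least one, for every policy, at the slightly smaller failure probability.

**Corollary 4.6.** *Under the same assumptions, suppose that some policy has $\Pr\{R_T^\pi>z\}\le\epsilon_z$ for every power of two $z\in[1,2T]$, where $\epsilon_z\ge\tau$. With a penalty determined by the numbers $\epsilon_z$, AVR satisfies*

$$\Pr\{R_T>\Lambda z\}\le O(\log^2(2T))\,\epsilon_z\quad\text{for all these }z.$$

**Proposition 4.7.** *If $\delta_j\ge\delta_{\min}>0$, greedy use of (7) produces a $\kappa$-menu with $\kappa=12(1+\delta_{\min}^{-2})$. It suffices to maximize (7) within a factor of two.*

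All proofs are in Appendix B.

## 5 ANALYTICAL EXAMPLES

### 5.1 AN ACCURATE INPUT AWAY FROM THE OPTIMUM

Let $f(x)=\xi x$ on $[0,1]$ with $\xi\sim\mathcal N(0,1)$. Take $\delta(1/2)=1$ and $\delta=\sqrt T$ elsewhere. The bound in (2) exceeds $T$ for large $T$.

GP-UCB and Thompson sampling maximize linear functions here, so they almost surely query only the endpoints. These queries give KL divergence at most $2\xi^2$ between the slopes $\xi$ and $-\xi$. Both methods therefore have regret $\Omega(T)$ with probability bounded away from zero.

In contrast, $n$ queries at $1/2$ cost $n|\xi|/2$ and misjudge the sign of $\xi$ with probability $\pi^{-1}\arctan(2/\sqrt n)\le n^{-1/2}$. Thus $Q_T(\epsilon)=O(\epsilon^{-3})$ uniformly in $T$. For fixed $\epsilon$, Theorem 4.5 gives polylogarithmic regret.

### 5.2 ONE ACCURATE REGION

For the squared exponential kernel, one accurate region removes the dependence on $\delta_{\max}$.

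**Proposition 5.1.** *Let $f$ be centered with a squared exponential kernel on $[0,r]^d$. Suppose that $\min_j\delta_j\le\bar\delta$ on a fixed subcube. For fixed $\epsilon$ and $\kappa$, the policy of Theorem 4.5 satisfies*

$$R_T\le\sqrt T\exp\big(O(\log T/\log\log T)\big)$$

*with probability at least $1-\epsilon$, uniformly over the noise outside the subcube.*

### 5.3 EXPECTED REGRET DOES NOT CONTROL THE OPTIMAL TAIL

**Proposition 5.2.** *For all large $T$, there are two instances with three inputs each on which every policy with expected regret within a factor $T^{0.03}$ of the minimum behaves as follows.*

- *On the first, $\Pr\{R_T\ge T^{0.4}\}\ge1/3$, although $Q_T(T^{-0.1})=0$.*
- *On the second, $\Pr\{R_T\ge T/20\}>1/T$, although $Q_T(T^{-2})=O(T^{5/6}\sqrt{\log T})$.*

Theorem 4.5 gives polylogarithmic regret on the first instance at any fixed confidence. It gives $T^{5/6}\,\mathrm{polylog}\,T$ on the second at confidence $1-1/T$.

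## 6 CONCLUSION

Weighted variance reduction attains nearly the best possible high-probability regret for each prior and each pattern of input-dependent fidelity. It also nearly attains every achievable regret tail.

The comparison loses $O(\kappa L^{11})$ in regret and $O(\log T)$ in failure probability, and its constants are large. It does not sharpen the logarithmic factors known for particular kernels at constant noise. The noise functions are assumed known, and no efficient construction of menus is claimed when $\delta_{\min}=0$.

# Appendix

## A AVR ALGORITHM

**Algorithm 1** AVR, with inputs $T$, $\tau$, $\kappa$ and $U$. Repeat until $T$ queries have been made:

1. Compute $\hat x$, the prices, the anchors and the weights from the current posterior.
2. Build a $\kappa$-menu and add the final batch.
3. Select a batch that minimizes (8).
4. Execute it, stopping at round $T$ if necessary, and update the posterior.

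## B PROOFS

Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. The choice of $L$ gives

$$8N^2e^{-(b-1)^2/2}\le\zeta\le\min\{\eta,\tau/T\},\qquad|\mathcal S|\le L,\qquad\log(1+4T^2)\le L.$$

Every posterior is Gaussian, also after adaptive sampling and stopping, and has $\sigma\le2$. By a union bound, outside an event of posterior probability at most $\zeta$,

$$|(f-\mu)(x)-(f-\mu)(x')|\le b\,\sigma(x,x')\quad\text{for all }x,x'\in D_0.\tag{9}$$

When (9) holds, $\Delta(\hat x)\le2b$.

Define the rounded regret $\tilde R=\sum_{t\le T}\Delta([x_t])$. Its terms are nonnegative. By (3), $|R_T-\tilde R|\le1$ outside an event of prior probability at most $\tau$.

### B.1 THREE PRELIMINARY LEMMAS

**Lemma B.1.** *Let $(V_i)$ be at most $N$ jointly Gaussian variables with arbitrary means and variances at least one. For $0\le y\le1$,*

$$\Pr\{\max_iV_i\ge-y\}\le e^{2by}\Pr\{\max_iV_i>0\}+\zeta.$$

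*Proof.* Dividing each variable by its standard deviation enlarges the left event and preserves the right one, so assume unit variances. Delete the variables with mean below $-b$. This costs at most $N\bar\Phi(b-1)\le\zeta$. Among variables that differ by a constant, keep only one with the largest mean. Ties then have probability zero. If nothing remains, the claim is proved.

Put $Z_i=V_i+b$, with mean $m_i\ge0$. Write $Z_l=\rho_{il}Z_i+\xi_{il}$, where $\rho_{il}\le1$ and $(\xi_{il})_l$ is independent of $Z_i$. The density of $Z=\max_iZ_i$ is

$$\sum_i\varphi(t-m_i)\Pr\{\xi_{il}\le(1-\rho_{il})t\text{ for all }l\ne i\}=\varphi(t)A(t).$$

The function $A$ is nondecreasing, because both $\varphi(t-m_i)/\varphi(t)$ and the displayed probabilities are. Hence $\Pr\{Z>t\}\ge A(t)\bar\Phi(t)$. For $t\le b$, the hazard rate of $Z$ is therefore at most $\varphi(t)/\bar\Phi(t)\le b+1/b\le2b$. Integrate this bound over $[b-y,b]$. ∎

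**Lemma B.2.** *Suppose that $t>0$ and $\Pr\{\Delta(\hat x)>t\}\le0.01$ under a posterior. With probability at least $0.9$, every $x\in D_0$ satisfies $c(x)\le4L(\Delta(x)+t)$.*

*Proof.* Put $g_x=\mu(\hat x)-\mu(x)$, $\sigma_x=\sigma(x,\hat x)$ and $Z_x=f(x)-f(\hat x)+g_x$. The hypothesis says that $\Pr\{Z_x>g_x+t\text{ for some }x\}\le0.01$. In particular, $\sigma_x\le g_x+t$.

Consider the event that $Z_x\le(1-\frac1{2L})(g_x+t)$ for all $x$. For points with $g_x+t>2b\sigma_x$, this inequality follows from (9). For the other points, apply Lemma B.1 to $(Z_x-g_x-t)/\sigma_x$ with $y=1/b$. The event thus fails with probability at most $0.01e^2+2\zeta\le0.1$.

On it, $\Delta(x)\ge g_x-Z_x\ge(g_x+t)/(2L)-t$. Since $c(x)\le2(g_x+t)$, the claim follows. ∎

**Lemma B.3.** *Under every posterior,*

$$\Pr\{\Delta(o_s)>s\}\le\min_{x\in D_0}\Pr\{\Delta(x)>s\}+p.\tag{10}$$

*Moreover, there is a deterministic $K=O(L^8)$ such that AVR uses at most $K$ batches with probability at least $1-\tau$.*

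*Proof.* Since $0\le\lambda\le L$, the sum of the first two terms in (5) lies in a fixed interval of length $2L$. This proves (10). It also shows that $\Psi=\sum_s\min_o\Psi_s(o)$ lies in a fixed interval of length $O(L^2)$.

Execute a batch $\mathbf a$, and bound the new value of $\Psi$ by keeping the old anchors. For each $s$, the variable $\lambda$ decreases by at least

$$d_s=\frac{\sigma^2(X,o_s)-\sigma_{\mathbf a}^2(X,o_s)}{\sigma^2(X,o_s)+s^2}.$$

By the tower property, the first term of (5) decreases in expectation by at least $\mathbb Ed_s$, and the third keeps its expectation. The argument of the logarithm in the second term is at most $L(q_s+\zeta)$. By concavity, that term decreases in expectation by at least

$$\frac{\mathbb E[d_s\mathbf 1\{\Delta(o_s)>2bs\}]}{L(q_s+\zeta)}.$$

Summing over $s$ shows that the expected decrease of $\Psi$ is at least $G(\mathbf a)$.

For counting purposes, let AVR run past round $T$ until it selects the final batch. Every other batch has gain at least $G_0/2=\Omega(L^{-5})$. From any posterior, the expected number of further batches is therefore at most some integer $K_1=O(L^7)$. By Markov's inequality, each successive block of $2K_1$ batches ends the run with conditional probability at least $1/2$. Take $K=2K_1\lceil L\rceil$ and use $2^{-L}\le\tau$. ∎

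### B.2 A LOWER BOUND FOR ADAPTIVE POLICIES

The next lemma is the central step. A policy that rarely collects much gain cannot perform much better than $\hat x$, even on events of very small probability. In its statement, $G$ and $\hat x$ are those of the starting posterior.

**Lemma B.4.** *Fix a posterior, a number $u\ge1/T$, and a policy making $n$ adaptive queries $\mathbf a=((x_i,j_i))_{i\le n}$. Put*

$$\bar f=\frac1n\sum_{i\le n}f([x_i]),\qquad\rho=\Pr\{f(X)-\bar f>u\}.$$

*If $\Pr\{G(\mathbf a)\ge G_0\}\le1/2$, then*

$$\Pr\{\Delta(\hat x)>160b^3u\}\le10^6(\rho+\zeta).$$

*Proof.* Assume $\rho\le p^2$ and $20Lu\le2b$. Otherwise the claim is trivial or follows from (9).

Let $s$ be the smallest element of $\mathcal S$ such that $s\ge20Lu$ and $\min_x\Pr\{\Delta(x)>s\}\le p$. The largest element of $\mathcal S$ qualifies by (9). Write $o=o_s$ and $q=q_s$. By (10), $\Pr\{\Delta(o)>s\}\le2p$.

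**Step 1: a coupling.** Stop the policy just before the first query that would bring its gain to $G_0$ or more. Gain is monotone under adding queries, so the event $H$ that all $n$ queries are made has probability at least $1/2$. Let $\Pr^+$ denote probability given the seed and the stopped history. Let $\mu^+$ and $\Sigma^+$ be the resulting mean and covariance on $D_0$, and let $\Sigma$ be the starting covariance.

Given this history, draw $Z\sim\mathcal N(0,\Sigma-\Sigma^+)$ independently of $f$, and set

$$f'=\mu+(f-\mu^+)+Z.$$

The conditional law of $f'$ is always $\mathcal N(\mu,\Sigma)$. So $f'$ is a copy of $f$ that is independent of the stopped history. Primes will denote quantities computed from $f'$.

Put $Y(x)=f(x)-f(o)$ and $\sigma_x=\sigma(x,o)$. Let $v_x$ be the reduction in the variance of $Y(x)$ at the stopping time, and define

$$V=\{x\in D_0:v_x\le\theta(\sigma_x^2+s^2)\}.$$

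This set contains $o$ and is determined by the history. The stopped batch has gain below $G_0=\eta\theta$. Applying Markov's inequality to the scale-$s$ term of (6) gives

$$\Pr\nolimits^+\{X'\notin V\}\le\eta,\qquad\Pr\nolimits^+\{X'\notin V,\ \Delta'(o)>2bs\}\le\frac{q+\zeta}2.\tag{11}$$

The change $m_x$ in the posterior mean of $Y(x)$ is a stopped martingale. Its increments are conditionally Gaussian, with predictable variances summing to $v_x$. Thus $\mathbb Ee^{tm_x-t^2v_x/2}=1$ for all real $t$. It follows that, for deterministic $v>0$,

$$\Pr\{|m_x|>b\sqrt v,\ v_x\le v\}\le2e^{-L/2}.$$

The same bound holds for $Z(x)-Z(o)$, whose conditional variance is $v_x$. Take $v=\theta(\sigma_x^2+s^2)$ and note that $2b\sqrt\theta=h$. Outside an event $\mathcal B$ of probability at most $\zeta$,

$$|Y(x)-Y'(x)|\le h(\sigma_x+s)\quad\text{for all }x\in V.\tag{12}$$

Let $M=\max_{x\in V}(Y'(x)-h\sigma_x)\ge0$. Outside $\mathcal B$, we have $M\le\Delta(o)+hs$. For $t\ge0$, apply Lemma B.1 under $\Pr^+$ to the variables $(Y'(x)-t)/\sigma_x-h$, $x\in V$, with $y=h$:

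$$\Pr\nolimits^+\{X'\in V,\ \Delta'(o)>t\}\le e^{2\eta}\Pr\nolimits^+\{M>t\}+\zeta.\tag{13}$$

If $\sigma_x=0$, then $Y'(x)$ is constant. Such a point either forces $M>t$ or can be omitted.

**Step 2: the tail of $\Delta(o)$.** Let $H_1\subset H$ be the event on which both $\Pr^+\{\Delta(o)>s\}$ and $\Pr^+\{f(X)-\bar f>u\}$ are at most $0.1$. By Markov's inequality,

$$\Pr(H_1)\ge1/2-20p-10p^2\ge0.47.$$

On $H_1$, the variable $\bar f-f(o)$ is conditionally Gaussian. It exceeds $s$ with probability at most $0.1$, because $\bar f\le f(X)$. It falls below $-s$ with probability at most $0.1$, because $f(o)\le f(X)$ and $u\le s$. The absolute value of its mean plus its standard deviation is therefore at most $s$. So it exceeds $ys$ with conditional probability at most $\bar\Phi(y)$, for $y\ge1$.

If $M>(y+2)s$, if $\bar f-f(o)\le ys$, and if $\mathcal B$ does not occur, then $f(X)-\bar f>s\ge u$. Integrating (13) over $H_1$ gives

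$$\mathbb E\big[\mathbf 1_{H_1}\Pr\nolimits^+\{X'\in V,\ \Delta'(o)>(y+2)s\}\big]\le2\big(\rho+\zeta+\bar\Phi(y)\big)+\zeta.$$

Use $y=2b-2$ with the second inequality in (11), and $y=5$ with the first. Since $\bar\Phi(2b-2)\le\zeta$, and each of $\rho,\zeta,\eta,\bar\Phi(5)$ is at most $p^2$, this yields

$$q\le9\rho+23\zeta,\qquad\Pr\{\Delta(o)>7s\}\le16p^2.\tag{14}$$

**Step 3: $X'$ is nearly optimal for $f$.** By (11) and (13), $\Pr\{M>t\}\ge\Pr\{\Delta(o)>t\}-4\eta$ for $t\ge0$. Put

$$\Xi=\min\{\Delta(o),7s\}-\min\{M,7s\}+hs.$$

Integrating over $0\le t\le7s$ gives $\mathbb E\Xi\le29\eta s$. Also, $\Xi\ge0$ outside $\mathcal B$, and $\Xi\ge-7s$ always. Hence $\mathbb E\Xi_+\le36\eta s$, and

$$\Pr\{\Xi>40\eta s/p^2\}\le p^2.$$

Next apply Lemma B.1, with $y=1/b$, to $(Y(x)-7s)/(7bs)$ over the points with $\sigma_x>7bs$. Since $Y(X)\ge0$, inequality (14) gives

$$\Pr\{\sigma_{X'}>7bs\}=\Pr\{\sigma_X>7bs\}\le16e^2p^2+\zeta\le120p^2.$$

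Thus, outside an event of probability at most $139p^2$, all of the following hold: inequality (12), $\Delta(o)\le7s$, $\Xi\le40\eta s/p^2$, $X'\in V$, and $\sigma_{X'}\le7bs$. Because $M\le Y'(X')$, they imply

$$\Delta(X')=\Delta(o)-Y(X')\le\frac{40\eta s}{p^2}+h(7b+1)s\le\frac{s}{20L}.\tag{15}$$

**Step 4: accuracy $s/2$ was already attainable.** On $H$, let $V_1$ consist of those $x\in V$ for which $\sigma_x\le7bs$ and the conditional standard deviation of $f(x)-\bar f$ is at most $s/(10b)$.

For the points of $D_0$ where this standard deviation is larger, apply Lemma B.1 under $\Pr^+$ to $10b(f(x)-\bar f-u)/s$. If $\Delta(x)\le s/(20L)$, this variable is at least $-1/b$. If it is positive, then $f(X)-\bar f>u$. Together with Step 3, this shows

$$\Pr(H\cap\{X'\notin V_1\})\le139p^2+e^2\rho+\zeta\le148p^2.$$

Fix a history in $H$ for which $\Pr^+\{X'\notin V_1\}\le296p^2$. Since $f'$ is independent of the history, $V_1$ is now a fixed set with $\Pr\{X\notin V_1\}\le296p^2$ under the starting posterior. For $x,x'\in V_1$,

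$$\sigma(x,x')\le\frac{s}{5b}+\sqrt{v_x}+\sqrt{v_{x'}}\le\frac{s}{5b}+8hs\le\frac{s}{2b}.$$

Let $x^\circ$ maximize $\mu$ on $V_1$. If $X\in V_1$ and (9) holds, then $\Delta(x^\circ)\le s/2$. Hence

$$\Pr\{\Delta(x^\circ)>s/2\}\le297p^2\le p.$$

The minimality of $s$ now forces $s<40Lu$.

**Step 5: returning to $\hat x$.** The Gaussian variable $f(o)-f(\hat x)$ has nonpositive mean. For $t>0$,

$$\Pr\{f(o)-f(\hat x)>t\}\le\Pr\{f(\hat x)-f(o)>t\}\le\Pr\{\Delta(o)>t\}.$$

Therefore $\Pr\{\Delta(\hat x)>4bs\}\le2q$. Since $4bs<160b^3u$, the claim follows from (14). ∎

### B.3 ONE BATCH MATCHES THE WHOLE TAIL

**Lemma B.5.** *Fix a posterior, a $\kappa$-menu, and a policy run for $T$ rounds from that posterior, with rounded regret $\tilde R$. There is a batch $\mathbf a'$, either in the menu or final, such that for all $z\ge1$,*

$$\Pr\{\hat R(\mathbf a')>\Lambda_0z\}\le10^8\big(\Pr\{\tilde R>2z\}+\zeta\big).$$

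*Proof.* Put $F(z)=10^6(\Pr\{\tilde R>z\}+\zeta)$. Call an integer $n$ *safe* if

$$\Pr\{n\Delta(\hat x)>160b^3z\}\le F(z)\quad\text{for all }z\ge1.$$

The integer 1 is safe by (9). If $T$ is safe, the final batch works, since its price is zero.

Otherwise, let $n\in[2,T]$ be the smallest unsafe integer. Since $n-1\ge n/2$ is safe,

$$\Pr\{n\Delta(\hat x)>320b^3z\}\le F(z)\quad\text{for all }z\ge1.\tag{16}$$

Take a value $z$ at which $n$ is unsafe, and apply Lemma B.4 to the first $n$ queries with $u=z/n$. Here $\rho\le\Pr\{\tilde R>z\}$, so the conclusion of that lemma fails. These queries therefore have gain at least $G_0$ with probability greater than $1/2$.

Let $z_0$ be the smallest $z\ge1$ with $F(z)\le0.01$. It exists by right continuity. By (16), Lemma B.2 applies with $t=320b^3z_0/n$. Also, $\Pr\{\tilde R>z_0\}\le0.01$. With probability at least $0.89$, the first $n$ queries thus have total price at most

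$$4L(z_0+320b^3z_0)\le1284b^5z_0.$$

Some realization $\mathbf a$ has both the gain and the price just stated. Regard it as a fixed batch. For $z\ge z_0$, (4) and (16) give $\Pr\{\hat R(\mathbf a)>1604b^5z\}\le F(z)$. For $1\le z<z_0$, that probability is at most $1\le100F(z)$.

The menu contains a batch $\mathbf a'$ with $\hat R(\mathbf a')\le\kappa(\hat R(\mathbf a)+1)$. Apply the preceding bounds at $2z$. ∎

### B.4 PROOF OF THEOREM 4.4

The bound on the number of batches is Lemma B.3. Index by $k$ the batches that start by round $T$. Write $n_k,c_k,\hat x_k,\hat R_k$ for their quantities, and $\Pr_k$ for the posterior at the start of batch $k$.

Fix a competitor $\pi$ and run it on the same $f$, with independent noise and an independent seed. Given the history of AVR before batch $k$, it is a policy run from that posterior. Integrate Lemma B.5 against $dU$ and use the selection rule (8). Note also that $\Pr\{\tilde R^\pi>2z\}\le\Pr\{R_T^\pi>z\}+\tau$ for $z\ge1$. The tower property then gives, for every stopping index $k$,

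$$\int\Pr\{k<\infty,\ \hat R_k>\Lambda_0z\}\,dU(z)\le10^8\big(\mathbb EU(R_T^\pi)+2\tau\big).\tag{17}$$

Only $O(\log T)$ stopping indices are needed. For $0\le i\le\lceil\log_2T\rceil$, let $k_i$ be the first batch with $n_k\ge2^i$, and let $l_i$ be the first with $c_k>2^i\Lambda_0$. An index is infinite if there is no such batch, and events involving it are then empty.

Let $\mathcal E$ be the event that $|R_T-\tilde R|\le1$, that there are at most $K$ batches, and that (9) holds at the start of each. Then $\Pr(\mathcal E^c)\le3\tau$. On $\mathcal E$, the rounded regret of batch $k$ is at most

$$\min\{n_k,T\}\,\Delta(\hat x_k)+bc_k.\tag{18}$$

Fix $z\in[1,T]$, put $t_i=\Lambda_0z/2^i$, and define

$$A_i=\{\Delta(\hat x_{k_i})>t_i\},\qquad A_i^*=\{\max_k\Pr\nolimits_k(A_i)>0.1\},\qquad B_i=\{\hat R_{l_i}>\Lambda_0z\}.$$

Then $A_i\subset\{\hat R_{k_i}>\Lambda_0z\}$, and Doob's maximal inequality gives $\Pr(A_i^*)\le10\Pr(A_i)$. Work on $\mathcal E$ and outside all these events.

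Choosing $2^i\in[z,2z)$ shows that every $c_k$ is at most $2\Lambda_0z$, since otherwise $B_i$ would occur.

For $k\ge k_i$, the difference $f(\hat x_k)-f(\hat x_{k_i})$ is Gaussian under $\Pr_k$, with nonnegative mean. It exceeds $t_i$ with probability at most $\Pr_k(A_i)\le0.1$. Its standard deviation is therefore at most $t_i$. By (9),

$$\Delta(\hat x_k)\le\Delta(\hat x_{k_i})+bt_i\le(b+1)t_i.$$

For each $k$, use this with the $i$ satisfying $2^i\le\min\{n_k,T\}<2^{i+1}$. Expression (18) is then at most $5b\Lambda_0z$. Hence

$$R_T\le6bK\Lambda_0z\le\Lambda z$$

for a large enough universal $C$, because $bK\Lambda_0=O(\kappa L^{11})$.

For $z>T$, the same conclusion holds on $\mathcal E$. Indeed, (9) for the prior and Assumption 4.2 bound every $\Delta(x)$ by $2b+2$. Thus, for every $z\ge1$,

$$\Pr\{R_T>\Lambda z\}\le3\tau+\sum_i\Big(11\Pr\{\hat R_{k_i}>\Lambda_0z\}+\Pr\{\hat R_{l_i}>\Lambda_0z\}\Big).$$

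The stopping indices do not depend on $z$. Integrate against $dU$, apply (17), and take the infimum over $\pi$. ∎

### B.5 THE REMAINING RESULTS OF SECTION 4

*Proof of Theorem 4.5.* Suppose that $Q_T(\tau)<T$. Choose a power of two $B\ge1$ with $Q_T(\tau)<B\le2\max\{1,Q_T(\tau)\}$. Some policy exceeds $B$ with probability at most $\tau$, so Theorem 4.4 gives

$$\Pr\{R_T>\Lambda B\}\le2C\log(2T)\tau=\epsilon.$$

If $Q_T(\tau)\ge T$, every policy satisfies the first bound by (3) and (9).

The second bound is the argument of Srinivas et al. [2010]. With probability at least $1-\epsilon/2$, $|f-\mu_t|\le\sqrt\beta\,\sigma_t$ on $D_0$ in all rounds. GP-UCB then has $\tilde R\le2\sqrt\beta\sum_t\sigma_t(x_t)$. Since $\sigma_t\le1$,

$$\log(1+\delta_{\max}^{-2})\sum_t\sigma_t^2(x_t)\le\sum_t\log\big(1+\sigma_t^2(x_t)/\delta_{j_t}^2(x_t)\big)\le2I_T.$$

Cauchy–Schwarz and (3) give the stated bound. The policy with the smallest quantile satisfies both bounds. ∎

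*Proof of Corollary 4.6.* Let $\mathcal Z$ be the set of powers of two in $[1,2T]$, and take

$$U(y)=\frac{\tau}{|\mathcal Z|}\sum_{z\in\mathcal Z}\frac{\mathbf 1\{y>z\}}{\epsilon_z}.$$

The given policy has expected penalty at most $\tau$. Keeping a single summand on the left side of Theorem 4.4 yields $\Pr\{R_T>\Lambda z\}\le2C|\mathcal Z|\log(2T)\,\epsilon_z$. ∎

*Proof of Proposition 4.7.* Put $\kappa_0=1+\delta_{\min}^{-2}$. Consider a batch whose latent covariance is $\Sigma$ and whose diagonal noise covariance is $\Gamma$, omitting queries with infinite noise. For a linear functional with covariance vector $v$ against the queried values, the reduction in variance is

$$v^\top(\Sigma+\Gamma)^{-1}v\le\sum_i\frac{v_i^2}{\Gamma_{ii}}\le\kappa_0\sum_i\frac{v_i^2}{\Sigma_{ii}+\Gamma_{ii}}.$$

Writing $+$ for concatenation, it follows that

$$G(\mathbf a+\mathbf a^*)-G(\mathbf a)\le\kappa_0\sum_{a\in\mathbf a^*}\big[G(\mathbf a+a)-G(\mathbf a)\big].\tag{19}$$

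Let $n$ and $P$ range over the powers of two with $1\le n\le2T$ and $1\le P\le2(1+T\max_xc(x))$. For each pair, give a query the weight $c(x)/P+1/n$, so that (7) is its added gain per unit weight. Starting from the empty batch, append queries with $c(x)\le P$ that maximize (7) within a factor of two. Discard the batch if its total weight exceeds $6\kappa_0$. Otherwise, list it as soon as its gain reaches $G_0/2$.

Suppose that $|\mathbf a^*|\le T$ and $G(\mathbf a^*)\ge G_0$. Obtain $n$ and $P$ by rounding $|\mathbf a^*|$ and $c(\mathbf a^*)+1$ up to powers of two. Then $\mathbf a^*$ has weight at most 2.

By (19), each greedy step gains at least $G_0/(8\kappa_0)$ per unit weight until the gain reaches $G_0/2$. The last query has weight at most 2, so the total weight is at most $4\kappa_0+2\le6\kappa_0$. The batch is therefore listed. Its length is at most $12\kappa_0|\mathbf a^*|$, and its price is at most $12\kappa_0(c(\mathbf a^*)+1)$. ∎

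*Proof of Proposition 4.1.* Put $A=1+\sum_ix_i^2$ and $Y=\sum_ix_iy_i$, where $y_i$ are the responses so far. The acquisition function (1) equals

$$\frac xA\left(Y+\frac{\sqrt{\beta_t}\,x}{\sqrt{1+x^2/A}}\right).$$

The bracket is strictly increasing in $x$, so every maximizer is 0 or 1. If $Y<-\sqrt{\beta_T}$, the unique maximizer is 0. A query at 0 changes neither $A$ nor $Y$, so the policy then stays at 0 through round $T$.

Let $n=\lceil\beta_T\rceil=O(\log T)$, and generate the successive noise values at $x=1$ in advance. Consider the event that $\xi\in[n^{-1/2},2n^{-1/2}]$ and the first $n$ of these values sum to less than $-3\sqrt n$. It has probability at least $\varphi(2)\bar\Phi(3)/\sqrt n$.

On this event, an $n$th query at 1 makes $Y<-\sqrt n$. There are thus at most $n$ such queries, and $R_T\ge(T-n)/\sqrt n$. ∎

### B.6 THE EXAMPLES

*Proof of Proposition 5.1.* Constants $C_1$ may change between lines and depend on the kernel, the two cubes and $\bar\delta$. Put $n=\lceil\sqrt T\rceil$, and let $m\ge2$ be the least integer with $m!\ge n$. Then $m=O(\log T/\log\log T)$.

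A competitor queries each node of an equispaced $m^d$-point grid in the subcube $n$ times, using the best source. It then commits to a maximizer of the posterior mean $\mu^+$.

For this kernel, every derivative of order $l$ has $L^2(\Pr)$ norm at most $C_1^l\sqrt{l!}$. Let $P$ be the Taylor polynomial of $f$ at the origin of total degree $m-1$. At every point of $D$, both $f-P$ and its gradient have $L^2$ norm at most $C_1^m/\sqrt{m!}$.

Tensor Lagrange interpolation $\Pi$ on the grid reproduces $P$. If the subcube has side $r_0$, the denominators of the one-dimensional basis polynomials have absolute value

$$\Big(\frac{r_0}{m-1}\Big)^{m-1}i!\,(m-1-i)!\ge\Big(\frac{r_0}{2e}\Big)^{m-1}.$$

The basis polynomials therefore have gradients bounded by $C_1^m$ on $D$. Let $\bar y$ be the sample means at the nodes. The identity

$$f-\Pi\bar y=(f-P)-\Pi(f-P)-\Pi(\bar y-f)$$

shows that $\nabla(f-\Pi\bar y)$ has $L^2$ norm at most $C_1^m/\sqrt n$ throughout $D$.

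The posterior mean is the best mean-square predictor, and the prior variance of $f(x)-f(x')$ is at least $\|x-x'\|^2/C_1$. So every such difference has posterior variance at most $\lambda_0=C_1^m/n$ times its prior variance. For large $T$, $\lambda_0<1$.

The Sudakov–Fernique inequality states that, among centered Gaussian processes, larger increment variances give a larger expected supremum [Adler and Taylor, 2007]. It yields $\mathbb E\max\mu^+\ge\sqrt{1-\lambda_0}\,\mathbb E\max f$. The competitor's expected regret is consequently at most

$$(m^dn+\lambda_0T)\,\mathbb E\max f\le C_1^m\sqrt T.$$

Markov's inequality gives $Q_T(\tau)\le C_1^m\sqrt T/\tau$. Apply Theorem 4.5. ∎

*Proof of Proposition 5.2.* For a fixed $\nu>0$, let $\xi\sim\mathcal N(0,1/(2\nu\log T))$, and set

$$f(1)=1,\qquad f(2)=\xi,\qquad f(3)=\xi-1.$$

Take $\delta(1)=\delta(2)=\infty$ and $\delta(3)=T^{1/4}$.

Always querying input 1 has expected regret at most $T^{1-\nu}$, and has zero regret with probability at least $1-T^{-\nu}$. Alternatively, $\lceil T^{5/6}\rceil$ queries at input 3 estimate $\xi$ with Gaussian error of standard deviation at most $T^{-1/6}$. Committing afterwards gives expected regret $O(T^{5/6})$, and regret $O(T^{5/6}\sqrt{\log T})$ with probability $1-T^{-2}$.

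For any policy, let $A$ be the event that it queries input 3 at most $T^{0.4}$ times and input 1 at least $T/2$ times. This event is determined by the seed and the first $\lfloor T^{0.4}\rfloor$ responses at input 3. For two values of $\xi$ in $[-2,2]$, these responses have KL divergence at most $8T^{-0.1}$. By Pinsker's inequality, $\Pr(A\mid\xi)$ varies by $o(1)$ on that interval, uniformly over policies. For large $T$, there are two cases.

1. If $\Pr(A\mid\xi=0)\le1/2$, then with probability at least $1/3$, $|\xi|\le1/2$ and $A$ fails. On this event, $R_T\ge T^{0.4}$.
2. Otherwise, with probability at least $\frac13\Pr\{1.1\le\xi\le1.12\}\ge T^{-1.3\nu}$, both $A$ and $\xi\ge1.1$ hold. On this event, $R_T\ge T/20$.

For $\nu=0.1$, the second case forces expected regret at least $T^{0.87}/20$. This exceeds $T^{0.03}\cdot O(T^{5/6})$, so a policy within the stated factor of the minimum falls in the first case.

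For $\nu=3/4$, the first case forces expected regret at least $T^{0.4}/3>T^{0.03}T^{1/4}$. Such a policy therefore falls in the second case, where the event has probability at least $T^{-0.975}>1/T$. ∎
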